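# Sharp Convergence Rates for Time-Inhomogeneous Preconditioned Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Falk, Nagler, Habring and Pock proved that a tamed Langevin algorithm with a time- and position-dependent preconditioner converges in the Wasserstein-2 distance, but obtained no rate. We determine the optimal rates for the same algorithm under weaker assumptions. For step size $h$, the bias is $O(h)$ in the Wasserstein-2 distance and $O(h^2\log(1/h))$ in Kullback–Leibler divergence, and it is reached exponentially fast. Both orders are attained under the original assumptions. The logarithm comes from the time dependence and disappears for autonomous preconditioners. Our bounds cover arbitrary step size sequences and need neither a log-Sobolev inequality nor any regularity in time. In space, the preconditioner need only be locally Lipschitz, so the drift may be discontinuous, as happens for clamped inverse Hessians.

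## 1 Introduction

We study sampling from a probability measure $\pi$ on $\mathbb R^d$ with density $p=e^{-\Psi}$. Given symmetric positive definite matrices $B(t,x)$, the preconditioned Langevin dynamics

$$
dX_t=b(t,X_t)\,dt+\sqrt2\,B^{1/2}(t,X_t)\,dW_t,\qquad b=-B\nabla\Psi+\operatorname{div}B,
$$

preserve $\pi$. The divergence is taken row by row. Falk, Nagler, Habring and Pock [5] proposed the discretization

$$
Y_{t_{k+1}}=Y_{t_k}+h_kb_{h_k}(t_k,Y_{t_k})+\sqrt{2h_k}\,B^{1/2}(t_k,Y_{t_k})Z_k,\qquad b_h=\frac{b}{1+h|b|},\tag{1}
$$

called TIPreL. Here $t_k=h_0+\dots+h_{k-1}$, and the $Z_k$ are independent standard Gaussian vectors.

Their main result [5, Theorem 3] gives convergence to $\pi$ in $W_2$ if $\sum h_k=\infty$ and $\sum h_k^2<\infty$. It also shows that the bias for a constant step $h$ vanishes as $h\to0$. They assume a drift condition and a log-Sobolev inequality. They further require that $B$ is $C^2$ in space, and that $B$ and $\operatorname{div}B$ are locally Lipschitz in space and Hölder in time with exponent at least $1/2$.

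We give a quantitative analysis based on two observations. First, all frozen generators preserve $\pi$, so preconditioners at different times never have to be compared. Second, the leading errors from freezing the noise and from freezing $\operatorname{div}B$ combine into a Jacobian determinant, which can be integrated by parts without differentiating $B$ again.

**Contributions**

- We prove non-asymptotic bounds in $W_2$ and in Kullback–Leibler divergence (KL) for all step sizes in $(0,1]$. Suitable steps give $W_2$ error $O(1/k)$ after $k$ iterations.
- We remove the log-Sobolev inequality, the regularity in time, the continuity of $\operatorname{div}B$, and the square summability of the steps.
- We show that the orders $h$ in $W_2$ and $h^2\log(1/h)$ in KL are optimal, and that the KL bias is $O(h^2)$ when $B$ is eventually constant in time.

**Outline** Section 2 reviews earlier work, Section 3 states the results, and Section 4 treats examples. The longer proofs are in Appendix A.

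## 2 Related work

The taming in (1) was analyzed for additive noise by Brosse et al. [3]. KL bounds of second order in the step size, still for additive noise, appear in [14] and, for tamed schemes, in [13].

**Position-dependent preconditioning** For autonomous diffusions with multiplicative noise and decreasing steps, Pagès and Panloup [16] obtain order $h\log(1/h)$ in $W_1$ for $C^4$ coefficients and $h^{1-\varepsilon}$ in total variation for $C^6$ coefficients. For tamed schemes, Li, Mo and Yang [11] obtain every order below $1/2$ in these two distances, and Liu et al. [12] obtain $h\log(1/h)$ in $W_1$. These works allow non-reversible drifts. We use reversibility to reach order $h$ in the stronger distance $W_2$ without continuity of the drift. For comparison, Bencheikh and Jourdain [2] prove weak order $1/2$ for general bounded measurable drifts and additive noise.

**Time-inhomogeneous preconditioning** Besides [5], the closest result is due to Li, Wang and Wang [10]. They bound the KL divergence between the Euler scheme and the diffusion by $O(h^2)$ on a finite time interval. They assume a regular initial density and $C^3$ coefficients that are Lipschitz in space and time. Theorem 2 shows that the KL bias need not be $O(h^2)$ in the class considered in [5].

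**Techniques** We use several established ideas: interpolation of a step by a Fokker–Planck equation [14, 19], comparison through the backward equation [18], the Aubin–Nitsche duality argument [4], the divergence structure of Jacobians familiar from compensated compactness [15], the Lyapunov criterion for Poincaré inequalities [1], and the discrete parametrix [8, 9].

## 3 Theoretical results

### 3.1 Notation and preliminaries

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\hat\mu_k=\operatorname{law}(Y_{t_k})$, $B_k=B(t_k,\cdot)$ and $b_k=b(t_k,\cdot)$. The kernel of step $k$ is $R_k$, and $Q_{j,k}=R_j\cdots R_{k-1}$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $H^j(\pi)$ denotes the weighted Sobolev space. The total mass of $|\mu-\nu|$ is $\|\mu-\nu\|_1$. We write $\gamma_A$ for the density of $\mathcal N(0,2A)$ and $A:A'$ for the Frobenius product. The symbol $\lesssim$ hides a constant independent of the step sizes and the iteration number.

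We use the inequalities of Peyre [17, Theorem 1] and Villani [20, Theorem 6.15]:

$$
W_2(\mu,\nu)\le2\sup_{\mu(|\nabla f|^2)\le1}|\nu(f)-\mu(f)|,\qquad W_2^2(\mu,\nu)\le2\int|x|^2\,d|\mu-\nu|.\tag{2}
$$

### 3.2 Main results

**Assumption 1.** There are $L,\beta_l,\beta_u,\kappa,r_0,a_0>0$, $n\ge1$ and $U\in C^2(\mathbb R^d)$ such that the following hold for all $t\geq 0$.

1. $\Psi\in C^1$, $\nabla\Psi$ is locally Lipschitz, and $|\nabla\Psi|+|\nabla^2\Psi|\le L\langle x\rangle^n$ a.e.
2. $B(t,\cdot)$ is locally Lipschitz, $\beta_lI\preceq B\preceq\beta_uI$, and $|\nabla B|\le L\langle x\rangle^n$ a.e. The scheme uses a Borel version of $\operatorname{div}B(t,\cdot)$ bounded by $L\langle x\rangle^n$.
3. $U(x)\ge|x|$, $|\nabla U|\le L$, $\nabla^2U(x)\to0$ as $|x|\to\infty$, and
$$\nabla U(x)\cdot b(t,x)\le-\kappa(1+|b(t,x)|)\qquad\text{for }|x|\ge r_0.$$
4. $\hat\mu_0(e^{a_0|x|})<\infty$, and $0<h_k\le1$ for all $k$.

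**Remark 1.** Assumption 1 of [5] implies items 1–3 with $U=\langle x\rangle$. The exponential moment in item 4 is also used in the proof of [5, Theorem 3]. Our assumption allows point masses as initial laws. It also allows targets such as $e^{-\langle x\rangle}$, which satisfy no log-Sobolev inequality.

**Theorem 1 (Convergence rates of the discrete scheme).** Under Assumption 1 there are $c,C>0$ such that, with

$$
\eta_k=\max\Big\{e^{-ct_k},\ \max_{0\le j<k}h_je^{-c(t_k-t_{j+1})}\Big\},
$$

we have for all $k\ge1$

$$
W_2(\hat\mu_k,\pi)\le C\eta_k,\qquad \operatorname{KL}(\hat\mu_k|\pi)\le C\eta_k^2\log(e/h_{k-1}).
$$

The constants depend only on $d,\Psi,U,\hat\mu_0$ and the constants in Assumption 1.

*Proof.* See Section A.2.1. ∎

**Corollary 1.** Let Assumption 1 hold.

1. If $h_k\to0$ and $\sum h_k=\infty$, then $W_2(\hat\mu_k,\pi)\to0$.
2. If $h_k\equiv h$, then
$$W_2(\hat\mu_k,\pi)\le C(e^{-ckh}+h),\qquad \operatorname{KL}(\hat\mu_k|\pi)\le C(e^{-2ckh}+h^2)\log(e/h).$$
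3. If $h_k=\min\{1,A/(k+1)\}$ with $A\ge1/c$, then $W_2(\hat\mu_k,\pi)=O(1/k)$ and $\operatorname{KL}(\hat\mu_k|\pi)=O(k^{-2}\log k)$.

*Proof.* In the first case $\eta_k\to0$. In the second, $\eta_k=\max\{e^{-ckh},h\}$. In the third, $e^{-c(t_k-t_{j+1})}\le C_A((j+1)/k)^{cA}$, so $\eta_k=O(1/k)$. ∎

The next result explains the logarithm.

**Theorem 2 (Effect of time dependence).** Let $h_k\equiv h$.

1. If Assumption 1 holds and $B(t,\cdot)$ is independent of $t$ for large $t$, then $\limsup_k\operatorname{KL}(\hat\mu_k|\pi)\le Ch^2$.
2. For $\pi=\mathcal N(0,I_2)$ there is a preconditioner, independent of $h$ and satisfying all assumptions of [5] with Hölder exponent $1/2$, with the following property. For some $c_0>0$ and all small $h$, the chain started from $\pi$ satisfies
$$\limsup_{k\to\infty}\operatorname{KL}(\hat\mu_k|\pi)\ge c_0h^2\log(1/h).$$

*Proof.* See Sections A.2.2 and A.6. ∎

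## 4 Examples

### 4.1 Gaussian target

Let $\pi=\mathcal N(0,I)$ and $B=I$. The second moments $m_k=\mathbb E|Y_{t_k}|^2$ satisfy

$$
m_{k+1}\ge(1-h_k)^2m_k+2dh_k,\qquad W_2(\hat\mu_k,\pi)\ge|\sqrt{m_k}-\sqrt d|.
$$

For constant steps, $\liminf m_k\ge d/(1-h/2)$. Hence $\liminf_kW_2(\hat\mu_k,\pi)\ge\sqrt d\,h/4$, and order $h$ is optimal.

Among sequences in $(0,1)$, the conditions of Corollary 1(1) are also necessary for convergence from every starting point. Indeed, $m_k\to d$ gives $m_{k+1}\ge d+dh_k^2+o(1)$, which forces $h_k\to0$. If $\sum h_k<\infty$, then $m_k\ge m_0\prod_j(1-h_j)^2$ with a positive product, which prevents convergence for large $m_0$.

### 4.2 Curvature-aware preconditioning

The preconditioner proposed in [5] is

$$
B(t,x)=(1-\vartheta_t)\Sigma+\vartheta_t\,g(\nabla^2\Psi(x)),\qquad g(z)=1/\max\{|z|,\varepsilon\},
$$

with $\Sigma$ positive definite. Because $g$ has kinks, $B$ is in general not $C^1$, and [5, Theorem 3] does not apply.

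Suppose that $\nabla^2\Psi$ is bounded and Lipschitz, and that $x\cdot\nabla\Psi\ge a|x|^2-a'$ with $a>0$. Lipschitz functions act on symmetric matrices as Lipschitz maps in the Frobenius norm, so $B$ is uniformly elliptic and Lipschitz. Let $U$ be a large multiple of $(1+\Psi-\inf\Psi)^{1/2}$. Then $\nabla U$ is bounded, $\nabla^2U=O(1/|x|)$ and $|b|\lesssim\langle x\rangle$. Also $-\nabla U\cdot b\gtrsim|x|$ for large $|x|$. Thus Theorem 1 applies to every schedule $\vartheta_t\in[0,1]$.

## 5 Conclusion

The scheme (1) is first-order accurate in $W_2$ for locally Lipschitz preconditioners that vary arbitrarily in time. In KL, time dependence costs exactly one logarithm in the worst case.

### 5.1 Limitations and future research

The bounds are sharp in the step size. We do not track the dimension or quantify how a good preconditioner improves $c$. We also keep uniform ellipticity, so the Rosenbrock experiment of [5] is not covered.

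## A Postponed proofs

Sections A.1 and A.2 first treat bounded coefficients. Section A.2.1 reduces Theorem 1 to that case, using the helper results in Sections A.3–A.5. Section A.6 proves the logarithmic lower bound.

**Assumption 2 (Bounded setting).** Let $\Lambda\ge1$ and $\ell=\min\{\langle x\rangle^n,\Lambda\}$. The scheme runs up to time $T=t_K$. The functions $\nabla\Psi$ and $B_k$ are Lipschitz, $\beta_lI\preceq B_k\preceq\beta_uI$, and

$$
|\nabla\Psi|+|\nabla B_k|+|b_k|\lesssim\ell,\quad|\nabla^2\Psi|\lesssim\ell^2,\quad\pi(\ell^8)\lesssim1,\quad\operatorname{Var}_\pi f\le C_P\|\nabla f\|^2\ \ (f\in H^1(\pi)).\tag{3}
$$

Moreover $h_k\Lambda^4\le\varepsilon_0$, where $\varepsilon_0\le1$ is sufficiently small in terms of the other constants.

This assumption is in force up to Section A.2.1. No constant, including $\varepsilon_0$, depends on $\Lambda$ or $K$. Note that $|\nabla\ell|\le n\ell/\langle x\rangle$. Set

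$$
\lambda=\frac{\beta_l}{8C_P},\qquad N(f)=\|\nabla f\|+\|\ell^{-1}\nabla^2f\|,\qquad h(t)=h_k\ \text{ on }(t_k,t_{k+1}].
$$

We will twice use the Jacobian identity

$$
\int\alpha(\partial_k\beta\,\partial_j\zeta-\partial_j\beta\,\partial_k\zeta)\,dx=-\int\zeta(\partial_k\beta\,\partial_j\alpha-\partial_j\beta\,\partial_k\alpha)\,dx.\tag{4}
$$

It holds when $\beta,\zeta$ are bounded and Lipschitz and $\alpha\in W^{1,1}(\mathbb R^d)$. Indeed, $\int(\partial_k\beta\,\partial_j\phi-\partial_j\beta\,\partial_k\phi)=0$ for test functions $\phi$, and hence for $\phi=\alpha\zeta$.

### A.1 Analysis of the continuous-time dynamics

The frozen generator

$$\mathcal L_kf=p^{-1}\operatorname{div}(pB_k\nabla f)=B_k:\nabla^2f+b_k\cdot\nabla f$$

is self-adjoint on $L^2(\pi)$ with form domain $H^1(\pi)$. Its domain is $H^2(\pi)$, by interior $H^2$ regularity for Lipschitz coefficients [6, Theorem 8.8] summed over unit balls. Test functions are dense in both spaces.

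For $f\in H^1(\pi)$ with $\pi(f)=0$, define $f_T=f$ and $f_t=e^{(t_{k+1}-t)\mathcal L_k}f_{t_{k+1}}$ on $[t_k,t_{k+1}]$. Write $r=T-t$.

**Lemma 1.** We have $N(\phi)\lesssim\|\mathcal L_k\phi\|$ for $\phi\in H^2(\pi)$. Moreover,

$$
\int_0^Te^{2\lambda r}\big(\|\nabla f_t\|^2+(r\wedge1)N(f_t)^2\big)dt\lesssim\|f\|^2,\qquad\int_0^Te^{2\lambda r}N(f_t)^2dt\lesssim\|\nabla f\|^2.
$$

*Proof.* Drop the time index and let $\omega=p\ell^{-2}$, so that $|\nabla\omega|\lesssim\ell\omega$. For a test function $\phi$, apply (4) with $\alpha=\omega B_{ij}$, $\beta=\partial_k\phi$, $\zeta=\partial_i\phi$, and sum over the indices:

$$
\int\omega\,\Delta\phi\;B:\nabla^2\phi=\int\omega\operatorname{tr}\big(B(\nabla^2\phi)^2\big)+O\Big(\int\omega\ell|\nabla\phi||\nabla^2\phi|\Big).
$$

The other terms of $\operatorname{div}(\omega\nabla\phi)\mathcal L\phi$ are $O(\omega\ell|\nabla\phi||\nabla^2\phi|+\omega\ell^2|\nabla\phi|^2)$. By Young's inequality and density,

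$$
\int\operatorname{div}(\omega\nabla\phi)\,\mathcal L\phi\,dx\ge\tfrac{\beta_l}2\|\ell^{-1}\nabla^2\phi\|^2-C\|\nabla\phi\|^2,\qquad\phi\in H^2(\pi).\tag{5}
$$

The left side is at most $CN(\phi)\|\mathcal L\phi\|$. The Poincaré inequality gives $\|\nabla\phi\|\lesssim\|\mathcal L\phi\|$, and the first claim follows.

By the Poincaré inequality and (5), respectively,

$$
\frac d{dr}\big(e^{2\lambda r}\|f_t\|^2\big)\le-\beta_le^{2\lambda r}\|\nabla f_t\|^2,\qquad\frac d{dr}\|\ell^{-1}\nabla f_t\|^2\le-\beta_l\|\ell^{-1}\nabla^2f_t\|^2+C\|\nabla f_t\|^2.
$$

Neither differentiated quantity involves $B$, so both are continuous at the grid points. The first inequality gives $\int e^{2\lambda r}\|\nabla f_t\|^2dt\lesssim\|f\|^2\lesssim\|\nabla f\|^2$. The remaining bounds follow by multiplying the second by $(r\wedge1)e^{2\lambda r}$ or by $e^{2\lambda r}$ and integrating by parts in $r$. ∎

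### A.2 Discretization analysis

Fix one step and drop its index. For $0<s\le h$ and $g\in L^2(\pi)$, set

$$
q_s(x,y)=\gamma_{sB(x)}(y-x-sb_h(x)),\qquad\mathcal T_sg(y)=\frac1{p(y)}\int g(x)p(x)q_s(x,y)\,dx.
$$

Thus $\mathcal T_h$ advances densities relative to $\pi$ by one step. Put $D=B(x)-B(y)$ and define the error flux

$$
J_sg(y)=\frac1{p(y)}\int g(x)p(x)\Big[\big(b_h(x)+B(y)\nabla\Psi(y)\big)q_s-D\nabla_yq_s\Big]dx.
$$

Since $\partial_sq_s=\operatorname{div}_y(B(x)\nabla_yq_s-b_h(x)q_s)$, we have

$$
\frac d{ds}(\mathcal T_sg,f)=(J_sg-B\nabla\mathcal T_sg,\nabla f),\qquad f\in H^1(\pi).\tag{6}
$$

Let $G$ denote a kernel $s^{-d/2}e^{-c'|x-y|^2/s}$, where $c'>0$ may decrease from line to line. The functions $\log p$ and $\log\ell$ have Lipschitz constants $\lesssim\Lambda\le s^{-1/2}$. Hence fixed powers of $p(x)/p(y)$, $\ell(x)/\ell(y)$ and $e^{|x-y|/\sqrt s}$ can be absorbed into $G$. In particular, convolution with $G$ is uniformly bounded on $L^1(\ell^j\pi)$ and $L^2(\ell^j\pi)$ for each fixed $j$.

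Write $\nabla^j\gamma=(\nabla^j\gamma_{sB(y)})(y-x)$. We pass from $\gamma$ to $q_s$ along

$$\theta\mapsto\gamma_{s(B(y)+\theta D)}(y-x-\theta sb_h(x)),\qquad\theta\in[0,1].$$

Each derivative in $\theta$ applies the operator $sD:\nabla^2-sb_h(x)\cdot\nabla$, which contributes a factor $\sqrt s\,\ell$ to the Gaussian bound. Since $|b_h-b|\lesssim h\ell^2$, Taylor's formula gives

$$
|q_s-\gamma|+\sqrt s\,|\nabla_yq_s-\nabla\gamma|\lesssim\sqrt s\,\ell G,\qquad|q_s-\gamma-sD:\nabla^2\gamma+sb(x)\cdot\nabla\gamma|\lesssim h\ell^2G.\tag{7}
$$

**Lemma 2 (Flux bounds).** For $g\in L^2(\pi)$ and $g\in H^1(\pi)$, respectively,

$$
|J_sg|\lesssim G*(\ell|g|),\qquad|J_sg|\lesssim\sqrt h\;G*(\ell|\nabla g|+\ell^2|g|).
$$

In particular, $|J_s1|\lesssim\sqrt h\,\ell^2$.

*Proof.* The bracket defining $J_s$ is $O(\ell G)$, which gives the first bound. For the second, replace $q_s,\nabla_yq_s,b_h$ by $\gamma,\nabla\gamma,b$. By (7), this changes the bracket by $O(\sqrt h\,\ell^2G)$. Now use $\nabla\gamma=-\nabla_x\gamma$ and integrate by parts in $x$. The terms containing $\operatorname{div}B(x)$ cancel, and the integral becomes

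$$
\int\Big[gp(x)\big(B\nabla\Psi(y)-B\nabla\Psi(x)\big)-D\nabla(gp)(x)\Big]\gamma\,dx.
$$

Conclude using $|\nabla(B\nabla\Psi)|\lesssim\ell^2$, $|\nabla B|\lesssim\ell$ and $|\nabla p|\lesssim\ell p$. ∎

The next lemma contains the main cancellation. Tested against gradients, $J_s1$ is of order $h$.

**Lemma 3 (Consistency).** For $f\in H^2(\pi)$, we have $|(J_s1,\nabla f)|\lesssim hN(f)$.

*Proof.* By density, take $f\in C_c^\infty$. Write $\approx$ for equality up to

$$O(h)\int\ell^3(|\nabla f|+|\nabla^2f|)\,d\pi.$$

This error is $O(hN(f))$ because $\pi(\ell^8)\lesssim1$. By (6) and $\pi(\mathcal Lf)=0$,

$$
(J_s1,\nabla f)=\frac d{ds}(\mathcal T_s1,f)-(\mathcal T_s1-1,\mathcal Lf).\tag{8}
$$

*The second term.* Insert the second expansion in (7) and integrate by parts, using $\operatorname{div}_x(pD)=pb-B(y)\nabla p$. The terms containing $b$ cancel, and one more integration by parts gives

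$$
p(y)\mathcal T_s1(y)=\int\big[p(x)-sB(y):\nabla^2p(x)\big]\gamma\,dx+O(h\ell^2p(y)).
$$

The kernel $\gamma$ is even in $x-y$, and $|\nabla^2p|\lesssim\ell^2p$. Hence $|\mathcal T_s1-1|\lesssim h\ell^2$, and the second term of (8) is $\approx0$.

*The first term.* Define

$$R^s\phi(x)=\int q_s(x,y)\phi(y)\,dy,\qquad S\phi(x)=\int\gamma_{sB(x)}(y-x)\phi(y)\,dy.$$

Expanding in the shift $sb_h$ gives

$$
|R^s\phi-S\phi|\lesssim s\ell\,G*|\nabla\phi|,\qquad|R^s\phi-S\phi-sb\cdot S\nabla\phi|\lesssim h\ell^2\,G*|\phi|.\tag{9}
$$

With summation over repeated indices, differentiation of $S\phi$ gives, a.e.,

$$
\partial_jS\phi-S\partial_j\phi=s\,\partial_jB_{kl}\,S\partial_{kl}\phi=O(\ell\,G*|\phi|).\tag{10}
$$

Set $M=pB$, so that $\partial_jM_{ij}=pb_i$. By (9),

$$
\begin{aligned}
\frac d{ds}(\mathcal T_s1,f)&=\int p\,\big[b_h\cdot R^s\nabla f+B:R^s\nabla^2f\big]dx\\
&\approx\int\big[\partial_jM_{ij}\,S\partial_if+M_{ij}S\partial_{ij}f+sM_{ij}b_l\,S\partial_{ijl}f\big]dx\\
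&=s\int M_{ij}\big[b_l\,S\partial_{ijl}f-\partial_jB_{kl}\,S\partial_{ikl}f\big]dx.
\end{aligned}
$$

The last step uses integration by parts and the identity in (10). Put $H_{il}=S\partial_{il}f$. By the bound in (10) and the definition of $b$, the last expression is

$$
\approx s\int M_{ij}\big[\partial_kB_{kl}\,\partial_jH_{il}-\partial_jB_{kl}\,\partial_kH_{il}\big]dx-s\int M_{ij}(B\nabla\Psi)_l\,\partial_jH_{il}\,dx.
$$

Apply (4) to the first integral, with $\alpha=M_{ij}$, $\beta=B_{kl}$ and $\zeta=H_{il}$. Integrate the second by parts. Both integrals are $O(\int\ell^2|H|\,d\pi)$, so the first term of (8) is also $\approx0$. ∎

We now concatenate the steps. Given $g_0\in L^2(\pi)$, let $m=\pi(g_0)$. For $t=t_k+s\in(t_k,t_{k+1}]$, use the operators of step $k$ to define

$$
g_t=\mathcal T_sg_{t_k},\qquad u_t=g_t-m,\qquad F_t^0=J_su_{t_k},\qquad F_t^1=J_s1,\qquad F_t=F_t^0+mF_t^1.
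$$

Then $\pi(u_t)=0$. The operators $\mathcal T_s$ are uniformly bounded on $L^2(\pi)$, and by (7) they converge to the identity on test functions as $s\downarrow0$. Thus $u$ is continuous in $L^2(\pi)$. Inside each step it is smooth in time with values in $H^1(\pi)$. Since $F$ is bounded in $L^2(\pi)$, testing (6) with $u_t$ shows that $u\in L^2(0,T;H^1(\pi))$. This justifies the calculations below.

**Lemma 4 (Energy estimate).** Let $E(u)=\|\ell^2u\|^2+\|\ell^2\nabla u\|^2$. Then

$$
\int_{t_k}^{t_{k+1}}\|F_t^0\|^2dt\lesssim\int_{t_k}^{t_{k+1}}\big(h_kE(u_t)+m^2h_k^2\big)dt\tag{11}
$$

and

$$
e^{\lambda T}\|u_T\|^2+\int_0^Te^{\lambda t}E(u_t)\,dt\lesssim\|\ell^2u_0\|^2+m^2\int_0^Te^{\lambda t}h(t)\,dt.\tag{12}
$$

*Proof.* Translate one step to $[0,h]$. Let $\mathcal E=\int_0^hE(u_s)ds$ and $\mathcal F=\int_0^h\|\ell^2F_s\|^2ds$. Choose $\sigma\in(0,h)$ with $hE(u_\sigma)\le\mathcal E$. By (6),

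$$
\|\ell^2(u_\sigma-u_0)\|^2=2\int_0^\sigma\big(F_s-B\nabla u_s,\nabla[\ell^4(u_\sigma-u_s)]\big)ds\lesssim\mathcal E+\mathcal F.
$$

Apply the first bound of Lemma 2 to $u_0-u_\sigma$ and the second to $u_\sigma$. This gives $\|J_su_0\|^2\lesssim\mathcal E+\mathcal F$, and hence $\mathcal F\lesssim h\Lambda^4(\mathcal E+\mathcal F)+m^2h^2$. For small $\varepsilon_0$ we obtain

$$
\mathcal F\lesssim\varepsilon_0\mathcal E+m^2h^2,\tag{13}
$$

and (11) follows.

Next fix a small $\delta>0$ and set $w=1+\theta\ell^2$. Since $|\nabla w|\le2n\theta\ell^2/\langle x\rangle$, we have $|\nabla w|\le\delta w$ wherever $\langle x\rangle\ge2n/\delta$. Choose $\theta\in(0,1)$, independently of $\Lambda$, so that this holds everywhere and $\theta^2\pi(\ell^4)\le1/4$. For $\pi(u)=0$,

$$
\|wu\|^2=\operatorname{Var}_\pi(wu)+\pi((w-1)u)^2\le2C_P\|w\nabla u\|^2+(2C_P\delta^2+\tfrac14)\|wu\|^2.
$$

Thus $\|wu\|^2\le4C_P\|w\nabla u\|^2$ for small $\delta$. Test (6) with $w^2u_t$. For small $\delta$, Young's inequality gives

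$$
\frac d{dt}\|wu_t\|^2\le-\beta_l\|w\nabla u_t\|^2+C\|wF_t\|^2\le-\lambda\|wu_t\|^2-c'E(u_t)+C\|\ell^2F_t\|^2,
$$

where we used $\theta\ell^2\le w\le2\ell^2$. Multiply by $e^{\lambda t}$ and integrate. This factor varies by at most a factor $e^\lambda$ within a step. For small $\varepsilon_0$, the term $\varepsilon_0\mathcal E$ in (13) is therefore absorbed, and (12) follows. ∎

The energy estimate alone gives order $1/2$. Duality doubles it.

**Proposition 1 (Error from a stationary start).** Let $0<\eta\le1/2$, and suppose $h(t)\le\eta e^{\lambda(T-t)/2}$ on $(0,T]$. Then $\nu=\pi Q_{0,K}$ satisfies

$$
W_2(\nu,\pi)\lesssim\eta,\qquad\chi^2(\nu|\pi)\lesssim\eta^2\log(1/\eta).
$$

If all $B_k$ coincide and $h_k\equiv\eta$, then $\chi^2(\nu|\pi)\lesssim\eta^2$.

*Proof.* Take $g_0=1$, so that $\chi^2(\nu|\pi)=\|u_T\|^2$. Recall $r=T-t$. By (12) and then (11),

$$
\int_0^Te^{-\lambda r}E(u_t)\,dt\lesssim\eta,\qquad\int_0^Te^{-2\lambda r}\|F_t^0\|^2dt\lesssim\eta^2.
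$$

For $f$ and $f_t$ as in Lemma 1, equation (6) gives

$$
(u_T,f)=\int_0^T(F_t^0,\nabla f_t)\,dt+\int_0^T(F_t^1,\nabla f_t)\,dt=:I_0+I_1.
$$

Cauchy–Schwarz and Lemmas 1 and 3 yield

$$
|I_0|\lesssim\eta\|f\|\lesssim\eta\|\nabla f\|,\qquad|I_1|\lesssim\int_0^Th(t)N(f_t)\,dt\lesssim\eta\|\nabla f\|.
$$

The Wasserstein bound follows from (2).

To bound $I_1$ in terms of $\|f\|$, split the integral at $r=\eta$. For $r\le\eta$, Lemma 2 gives $\|F_t^1\|\lesssim\sqrt\eta$, so this part is $O(\eta\|f\|)$ by Lemma 1. By Lemmas 3 and 1, the rest is at most

$$
C\eta\Big(\int_\eta^\infty\frac{e^{-\lambda r}}{r\wedge1}dr\Big)^{1/2}\|f\|\lesssim\eta\sqrt{\log(1/\eta)}\,\|f\|.
$$

This proves the bound on $\|u_T\|$.

In the autonomous case with $h=\eta$, the part $r>h$ equals

$$\int_0^h(J_s1,\nabla\Phi_s)\,ds,\qquad\Phi_s=\sum_{j=1}^{K-1}e^{(jh+h-s)\mathcal L}f.$$

The spectral theorem gives $\|\mathcal L\Phi_s\|\le\sup_{z>0}\frac z{e^{hz}-1}\|f\|=\|f\|/h$. By Lemmas 3 and 1, this part is $O(h\|f\|)$. ∎

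#### A.2.1 Proof of Theorem 1

We return to Assumption 1. Let $\lambda$ be the constant associated with the truncations of Lemma 7, and let $V,a,\lambda_1,r_1$ be as in Lemma 6. Choose $c\le\lambda/2$ so small that

$$
\lambda_1/(4c)\ge8,\qquad\lambda/(8c)\ge9+d/8.\tag{14}
$$

Fix $k$ and write $\eta=\eta_k\in[h_{k-1},1]$. The density $q$ of $\hat\mu_k$ satisfies $\|q\|_\infty\lesssim h_{k-1}^{-d/2}$. By Lemma 6,

$$W_2(\hat\mu_k,\pi)\lesssim1,\qquad\operatorname{KL}(\hat\mu_k|\pi)\le\log\|q\|_\infty+\hat\mu_k(\Psi)\lesssim\log(e/h_{k-1}).$$

We may therefore assume that $\eta$ is below a fixed small constant.

*Step 1: a comparison chain.* Put $T_0=(2c)^{-1}\log(1/\eta)$, so that $t_k\ge2T_0$. Let $i$ be the first index with $t_i\ge t_k-T_0$. Then $T=t_k-t_i\in[T_0-1,T_0]$, and

$$
h_j\le\eta e^{c(t_k-t_{j+1})}\le\sqrt\eta\qquad(i\le j<k).
$$

Apply Lemma 7 with $\rho=\log^2(1/\eta)$, and mark the resulting objects by tildes. Since $\Lambda$ is at most polynomial in $\log(1/\eta)$, the truncated scheme satisfies Assumption 2 on $[t_i,t_k]$. For $\nu=\tilde\pi\tilde Q_{i,k}$, Proposition 1 gives

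$$
W_2(\nu,\tilde\pi)\lesssim\eta,\qquad\chi^2(\nu|\tilde\pi)\lesssim\eta^2\log(1/\eta).\tag{15}
$$

*Step 2: forgetting the initial law.* Let $|x|\le r_1$ and $t_i\le t_j\le t_i+T/2$. Choose $j'$ with $t_{j'}-t_j\in[\sqrt\eta,2\sqrt\eta]$. By Lemma 8 and $\tilde p(x)\gtrsim1$, the relative density of $\delta_x\tilde Q_{j,j'}$ has $L^2(\tilde\pi)$ norm $O(\eta^{-d/8})$. By (12), that of $\tilde\pi\tilde Q_{i,j'}$ has norm $O(1)$. Apply (12) on $[t_{j'},t_k]$ to their difference, for which $m=0$. Using (14), we get

$$
\|\delta_x\tilde Q_{j,k}-\nu\|_1\lesssim\Lambda^2\eta^{-d/8}e^{-\lambda T/4}\lesssim\eta^8.\tag{16}
$$

Let $\tau$ be the first index $j\ge i$ with $|Y_{t_j}|\le r_1$. Iterating the drift inequality of Lemma 6 up to $\tau$ gives

$$\mathbb P(t_\tau>t_i+T/2)\lesssim e^{-\lambda_1T/2}\lesssim\eta^8.$$

Also, $V(Y_{t_j})+C(t_k-t_j)$ is a nonnegative supermartingale for $i\le j\le k$. Hence

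$$\mathbb P\Big(\max_{i\le j\le k}|Y_{t_j}|\ge\rho\Big)\lesssim(1+T)e^{-a\rho}\lesssim\eta^8.$$

At index $\tau$, start the truncated scheme from $Y_{t_\tau}$ with the same Gaussian variables. Outside these two events, the chains agree at index $k$. The Markov property and (16) give

$$
\|\hat\mu_k-\nu\|_1+\|\tilde\pi-\pi\|_1\lesssim\eta^8,\tag{17}
$$

where the second term is bounded by Lemma 7.

*Step 3: the Wasserstein bound.* The measures $\hat\mu_k,\pi,\tilde\pi$ have uniformly bounded moments of every order. So does $\nu$, by (15) and Cauchy–Schwarz. Thus (2), (17) and Cauchy–Schwarz give $W_2(\hat\mu_k,\nu)+W_2(\tilde\pi,\pi)\lesssim\eta^2$. Together with (15), this proves the first assertion.

*Step 4: the KL bound.* Let $v$ be the density of $\nu$, and set $\Omega=\{|q-v|+|\tilde p-p|>p\}$. Outside $\Omega$ we have $\tilde p\le2p$, so

$$
q\log\frac qp-q+p\le\frac{(q-p)^2}p\le3|q-v|+6\frac{(v-\tilde p)^2}{\tilde p}+3|\tilde p-p|.
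$$

By (17), $\pi(\Omega)+\tilde\pi(\Omega)\lesssim\eta^8$. By (15) and (17), $\nu(\Omega)+\hat\mu_k(\Omega)\lesssim\eta^4$. The integral of $q\log(q/p)-q+p$ over $\Omega$ is at most

$$
\hat\mu_k(\Omega)\log^+\|q\|_\infty+\hat\mu_k(\Omega)^{1/2}\hat\mu_k(\Psi^2)^{1/2}+\pi(\Omega).
$$

Consequently,

$$
\operatorname{KL}(\hat\mu_k|\pi)\lesssim\chi^2(\nu|\tilde\pi)+\eta^2+\eta^4\log(e/h_{k-1}).\tag{18}
$$

The second assertion follows from (15) and $h_{k-1}\le\eta$. ∎

#### A.2.2 Proof of Theorem 2(1)

By Theorem 1 it suffices to treat small $h$. For large $k$ we have $\eta_k=h$, and $\tilde B$ is independent of time on $[t_i,t_k]$. The last assertion of Proposition 1 gives $\chi^2(\nu|\tilde\pi)\lesssim h^2$. Now apply (18). ∎

### A.3 Drift condition and moment bounds for the continuous dynamics

**Lemma 5.** Under Assumption 1, $\pi$ satisfies a Poincaré inequality, and $\Psi\ge2a_1\langle x\rangle-C$ for some $a_1>0$.

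*Proof.* We follow [1]. Let $\mathcal L$ be the generator at time zero and $V=e^{aU}$. For small $a$ and large $r$,

$$
\mathcal LV/V=a\nabla U\cdot b+aB:\nabla^2U+a^2\nabla U\cdot B\nabla U\le-a\kappa/2+C\mathbf 1_{|x|\le r}.
$$

For compactly supported $f\in H^1(\pi)$, completing the square gives

$$\int-\frac{\mathcal LV}Vf^2d\pi=\int B\nabla V\cdot\nabla\frac{f^2}V\,d\pi\le\beta_u\|\nabla f\|^2.$$

Hence $\|f\|^2\lesssim\|\nabla f\|^2+\pi(f^2\mathbf 1_{|x|\le r})$ on $H^1(\pi)$. Subtracting the mean over the ball and using the Poincaré inequality there proves the first claim.

Take $f=\exp(\varepsilon\min\{\langle x\rangle,j\})$ with $\varepsilon$ small and let $j\to\infty$. This gives $\pi(e^{2\varepsilon\langle x\rangle})\lesssim1$. The oscillation of $\Psi$ on the ball of radius $\langle x\rangle^{-n}$ about $x$ is bounded. Therefore $p(x)\lesssim\langle x\rangle^{nd}e^{-2\varepsilon\langle x\rangle}$, which proves the second claim. ∎

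### A.4 Drift condition and moment bounds for the discrete dynamics

The following extends the Lyapunov estimates of [3, 5] to general $U$.

**Lemma 6.** Under Assumption 1 there are $a,\lambda_1,r_1>0$ such that $V=e^{aU}$ satisfies

$$
R_kV\le e^{-\lambda_1h_k}V+Ch_k\mathbf 1_{|x|\le r_1},\qquad\sup_k\hat\mu_k(V)\lesssim1.
$$

*Proof.* Since $h\le1$, Assumption 1 gives $\nabla U\cdot b_h\le-\frac\kappa2(1+|b_h|)$ for $|x|\ge r_0$. Since $h|b_h|\le1$, the increment $\Delta=hb_h+\sqrt{2h}B^{1/2}Z$ satisfies

$$|\Delta|\lesssim1+|Z|,\qquad|\Delta|^2\lesssim h(1+|b_h|)(1+|Z|^2).$$

For $y$ between $x$ and $x+\Delta$ and $a\le1$,

$$|\nabla^2V(y)|\le aV(x)e^{L|\Delta|}\big(aL^2+|\nabla^2U(y)|\big).$$

Taylor's formula and dominated convergence give

$$
R_kV(x)\le V(x)\Big[1+ah(1+|b_h|)\big(-\kappa/2+Ca+o(1)\big)\Big]\qquad(|x|\to\infty),
$$

uniformly in $k$ and $h$. On bounded sets, the same expansion gives $R_kV\le V+Ch$. Choosing $a\le a_0/L$ small proves the drift inequality and ensures $\hat\mu_0(V)<\infty$. The moment bound follows by induction, since $h\lesssim1-e^{-\lambda_1h}$. ∎

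### A.5 Auxiliary results

**Lemma 7 (Truncation).** Let Assumption 1 hold. For each $\rho\ge1$ there are a target $\tilde\pi$ with density $\tilde p$, a preconditioner $\tilde B$ with the same ellipticity bounds, and $\Lambda\lesssim\rho^{n(n+1)}$ such that (3) holds for $(\tilde\pi,\tilde B)$. Moreover,

$$
(\tilde B,\tilde b)=(B,b)\ \text{ on }\{|x|<\rho\},\qquad\|\tilde\pi-\pi\|_1\lesssim e^{-\rho},\qquad p\lesssim\tilde p\lesssim e^{-a_1\langle x\rangle}.
$$

All constants are independent of $\rho$, and $\tilde B(t,\cdot)$ depends only on $\rho$ and $B(t,\cdot)$.

*Proof.* Let $\tilde B(t,x)=B(t,\Pi x)$, where $\Pi$ projects onto $\{|x|\le\rho\}$. Fix a smooth $\zeta$ with $\zeta(z)=z$ for $z\le0$, $0\le\zeta'\le1$, and $\zeta'=0$ on $[1,\infty)$. Define

$$
\Theta=a_1\langle x\rangle+\rho+\max_{|y|\le\rho}|\Psi(y)|,\qquad\tilde\Psi=\Theta+\zeta(\Psi-\Theta),\qquad\tilde p\propto e^{-\tilde\Psi}.
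$$

Then $\tilde\Psi=\Psi$ on the ball, and $\max\{p,e^{-\Theta-1}\}\le e^{-\tilde\Psi}\le p+e^{-\Theta}$. With Lemma 5, this proves the claims about $\tilde\pi$ and $\tilde p$, and the moment bound in (3).

By Lemma 5, the set $\{\Psi\le\Theta+1\}$ lies in $\{\langle x\rangle\le C\rho^{n+1}\}$. Outside it, $\tilde\Psi-\Theta$ is constant. The chain rule gives the derivative bounds in (3) with $\Lambda=(C\rho^{n+1})^n$. For $\operatorname{div}\tilde B$, choose the given version inside the ball and any Borel version bounded by $C\ell$ outside.

Finally, let $\varpi\propto e^{-a_1\langle x\rangle}dx$ be a probability measure. It satisfies a Poincaré inequality, by Lemma 5 with $B=I$. The measure $\tilde\pi$ is comparable to $\pi+\varepsilon\varpi$, where $\varepsilon=\int e^{-\Theta}dx$. Since $\pi\lesssim\varpi$, we have $(\pi(f)-\varpi(f))^2\lesssim\operatorname{Var}_\varpi f$. The comparison argument of [7] now gives

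$$
\operatorname{Var}_{\tilde\pi}f\lesssim\int(f-\pi(f))^2d(\pi+\varepsilon\varpi)\lesssim\operatorname{Var}_\pi f+\varepsilon\operatorname{Var}_\varpi f\lesssim\int|\nabla f|^2d\tilde\pi.\qquad∎
$$

**Lemma 8 (Short-time Gaussian bound).** Under Assumption 2, let $0<t_k-t_i\le\varepsilon_0\Lambda^{-2}$. Then the density of $Q_{i,k}$ satisfies $q_{i,k}(x,y)\lesssim\Gamma_{t_k-t_i}(y-x)$, where $\Gamma_s=\gamma_{4\beta_usI}$.

*Proof.* We give the parametrix argument of [8, 9] for unequal steps. Fix $y$. Put $s_j=t_k-t_j$ and $A_j=\sum_{l=j}^{k-1}h_lB_l(y)$. For $j<k$, define

$$
\phi_j(z)=\gamma_{A_j}(y-z),\qquad\psi_j(z)=\gamma_{A_{j+1}+h_jB_j(z)}\big(y-z-h_jb_{h_j}(t_j,z)\big).
$$

Then $\psi_j=R_j\phi_{j+1}$ for $j<k-1$, and $\psi_{k-1}=q_{k-1,k}(\cdot,y)$. Telescoping gives

$$
q_{i,k}(x,y)=\phi_i(x)+\sum_{j=i}^{k-1}Q_{i,j}(\psi_j-\phi_j)(x).
$$

We have $\phi_i(x)\le C_0\Gamma_{s_i}(y-x)$ with $C_0\ge1$. Interpolating means and covariances as in (7) gives

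$$|\psi_j-\phi_j|(z)\le C_1\Lambda h_js_j^{-1/2}\Gamma_{s_j}(y-z).$$

Suppose inductively that $q_{i,j}\le2C_0\Gamma_{t_j-t_i}$ for $i<j<k$. The semigroup property of $\Gamma$ and $\sum_jh_js_j^{-1/2}\le2\sqrt{s_i}$ yield

$$q_{i,k}\le C_0(1+4C_1\Lambda\sqrt{s_i})\Gamma_{s_i}\le2C_0\Gamma_{s_i}$$

for small $\varepsilon_0$. ∎

### A.6 Proof of Theorem 2(2)

The preconditioner will oscillate at increasing spatial frequencies as time approaches an integer. Each frequency leaves an error of order $h$ in a different Fourier mode.

*Construction.* Let $\varphi(s)=(1-|2s-3|)_+$ and $\tau(t)=\lceil t\rceil-t$. Define

$$
B(t,x)=I+\sum_{m\ge2}\varphi(4^m\tau(t))\,2^{-m}\begin{pmatrix}\sin(2^mx_2)&0\\0&\sin(2^mx_1)\end{pmatrix}.
$$

At most one summand is nonzero at any time. Thus $B$ is smooth and uniformly Lipschitz in $x$, and $\operatorname{div}B=0$. In operator norm, $|B-I|\le\min\{1/4,\sqrt{\tau(t)}\}$.

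Between times $s$ and $t$, summand $m$ changes by at most $\min\{2^{m+1}|t-s|,2^{-m}\}\le\sqrt{2|t-s|}$. At most two summands are involved, so $B$ is uniformly $1/2$-Hölder in time. Finally, $b=-Bx$ satisfies $x\cdot b\le-\frac35|x||b|$ and $|b|\ge\frac34|x|$, and $\pi$ satisfies a log-Sobolev inequality. All assumptions of [5] therefore hold.

Fix a small $h$ and an integer $M$, large depending on $h$. Let $k_0,\dots,k$ be the indices $j$ with $t_j\in(M-1,M]$, and put $\tau_j=M-t_j$. The squared Hellinger distance is at most KL. Hence Theorem 1, Lemma 6 and Cauchy–Schwarz give

$$
\int\langle x\rangle\,d|\hat\mu_j-\pi|\lesssim h\sqrt{\log(1/h)},\qquad k_0\le j\le k.\tag{19}
$$

*One Fourier mode.* Let $\Xi$ be the set of powers of two in $[h^{-1/10},h^{-1/5}]$, so that $|\Xi|\asymp\log(1/h)$. Fix $\xi\in\Xi$. Let $v=(\xi,\xi)$ and $f(x)=e^{\mathrm iv\cdot x}$. For step $j$,

$$
R_jf=f\exp(\mathrm ih\,v\cdot b_h-h\,v\cdot Bv).
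$$

Set $A=\mathcal L_jf/f=-z_1B_{11}-z_2B_{22}$, where $z_l=\xi^2+\mathrm i\xi x_l$. Then $\operatorname{Re}A\le0$, $|A|\lesssim\xi^2\langle x\rangle$ and $\pi(Af)=0$. Removing the taming costs $O(h^2\xi|x|^2)$. Since $h^3\xi^6\le h^2\xi$, Taylor's formula gives

$$
\pi(R_jf-f)=\tfrac{h^2}2\pi(A^2f)+O(h^2\xi).
$$

Let $\xi'$ be the active frequency of $B_j$, if there is one. Expand $A^2f$ into a bounded number of terms $P(x)e^{\mathrm i\omega\cdot x}$. Each $P$ has degree at most two and coefficients $O(\xi^4)$. Each frequency has the form

$$\omega=(\xi+\epsilon_1\xi',\ \xi+\epsilon_2\xi'),\qquad\epsilon_l\in\mathbb Z,\quad|\epsilon_1|+|\epsilon_2|\le2.$$

We have $|\omega|\ge\xi/2$ unless $\xi'=\xi$ and $\epsilon_1=\epsilon_2=-1$. Terms with $|\omega|\ge\xi/2$ have Gaussian integral $O(\xi^4|\omega|^2e^{-|\omega|^2/2})=O(1)$. The remaining term is $-z_1z_2\varphi(\xi^2\tau_j)^2/(2\xi^2)$, and $\pi(z_1z_2)=\xi^4$. Therefore

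$$
\pi(R_jf-f)=-\tfrac14h^2\xi^2\varphi(\xi^2\tau_j)^2+O(h^2\xi).
$$

We also have $|R_jf-e^{-2\xi^2h}f|\lesssim h(\xi|x|+\xi^2\sqrt{\tau_j})$. By (19), the errors $d_j=(\hat\mu_j-\pi)(f)$ satisfy

$$
d_{j+1}=e^{-2\xi^2h}d_j-\tfrac14h^2\xi^2\varphi(\xi^2\tau_j)^2+O\big(h^2\sqrt{\log(1/h)}\,(\xi+\xi^2\sqrt{\tau_j})\big).
$$

Iterate from $k_0$ to $k$, noting that $t_k-t_{j+1}=\tau_j+O(h)$. The initial value contributes $O(e^{-\xi^2})=o(h)$. The remainders contribute $O(h\sqrt{\log(1/h)}/\xi)=o(h)$. The main terms form a Riemann sum of mesh $h\xi^2\to0$. Uniformly in $\xi\in\Xi$ and in the admissible $M$,

$$
d_k=-\frac h4\int_1^2e^{-2s}\varphi(s)^2ds+o(h).\tag{20}
$$

*Combining the modes.* Let $F=-\sum_{\xi\in\Xi}\cos(\xi(x_1+x_2))$. By (20), there is $c_1>0$ such that $(\hat\mu_k-\pi)(F)\ge2c_1h|\Xi|$ for small $h$. The Gaussian characteristic function gives $\pi(F^2)=|\Xi|/2+o(1)\le|\Xi|$.

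Put $H=c_1h(F-\pi(F))$. Then $|H|\le1$ for small $h$, so $\log\pi(e^H)\le\pi(H^2)\le c_1^2h^2|\Xi|$. The variational formula for relative entropy yields

$$
\operatorname{KL}(\hat\mu_k|\pi)\ge\hat\mu_k(H)-\log\pi(e^H)\ge c_1^2h^2|\Xi|\gtrsim h^2\log(1/h).
$$

This holds for $k=\lfloor M/h\rfloor$ and every sufficiently large integer $M$, which proves the claim. ∎
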